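# Lowering the VC Dimension by One Can Take Quadratically Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wu, Li and Wang (2017) proved that a finite class of VC dimension $d$ has recursive teaching dimension $O(d^2)$. Their proof repeats one step, in which a few labeled examples reduce the number of patterns that the class shows on small sets. Their total is now known to be optimal, but this gives only an $\Omega(d)$ lower bound for a single step.

We show that one step can cost as much as the whole task. There are classes of VC dimension $d$ whose VC dimension is still exactly $d$ after any $cd^2$ consistent examples, where $c>0$ is an absolute constant. If every $d+1$ points miss a $\delta$ fraction of their labelings, the step of Hu et al. lowers the VC dimension with $O(d/\delta)$ examples. We prove that this is optimal up to a constant factor for $(\log d)^{10}/d\le\delta\le\delta_0$, where $\delta_0$ is an absolute constant. We also settle the case of $(3,6)$-classes, which their paper left open.

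## 1 Introduction

A set of labeled examples restricts a concept class to its *version space*, the concepts consistent with the examples. In the teaching model (Goldman and Kearns, 1995), a teacher chooses examples that leave a single concept. The recursive teaching dimension (RTD) of Zilles et al. (2011) measures the cost of doing so when the easiest concepts are taught first. Simon and Zilles (2015) asked whether RTD is linear in the VC dimension (VCD).

The upper bounds in terms of $d=\mathrm{VCD}(\mathcal C)$ simplify the version space step by step. Building on Kuhlmann (1999) and Moran et al. (2015), Chen, Cheng and Tang (2016) showed that $2^d(d-1)+1$ examples suffice to lower the VC dimension by one. Hu et al. (2017) tracked the number of projection patterns instead, and obtained $\mathrm{RTD}(\mathcal C)=O(d^2)$. Their step becomes cheaper as more patterns are missing, and they identified its cost as the obstacle to further progress.

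Compton et al. (2025) proved lower bounds for the greedy choice of examples in these arguments. More recently, Chen, Liang and Wang (2026), Hanneke and Shaeiri (2026), and Benevides et al. (2026) constructed classes in which every concept needs $\Omega(d^2)$ examples. It follows that one of the $d$ steps from dimension $d$ to dimension $0$ costs $\Omega(d)$. To our knowledge nothing stronger was known about a single step. In particular, it was possible that $O(d)$ examples always lower the VC dimension, which would explain the quadratic bound directly.

In this paper we show that lowering the VC dimension by one takes $\Theta(d^2)$ examples in the worst case. This contains the quadratic lower bound for RTD: after $cd^2$ examples the teacher may still face a shattered set of the original size. It also shows that an induction on VCD that pays the worst-case price of each step can give only a cubic bound. We then prove that the dependence of the step of Hu et al. on the fraction of missing patterns is optimal.

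Our construction has two layers. The first is a variant of the construction of Chen, Liang and Wang (2026); Hanneke and Shaeiri (2026) use a similar recursion. The second layer is new. It places a $d$-dimensional cube in every version space while keeping the VC dimension of the whole class exactly $d$.

Section 2 gives the definitions and the results we quote. Section 3 states and proves the main results. Section 4 discusses what remains open and treats $(3,6)$-classes.

## 2 Preliminaries

A concept class is a nonempty set $\mathcal C\subseteq\{0,1\}^X$ with $X$ finite. We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. A *version space of $k$ examples* is a set $\{c'\in\mathcal C:c'|_S=c|_S\}$ with $c\in\mathcal C$ and $|S|\le k$. The least $k$ for which some such set is a singleton is $\mathrm{TD}_{\min}(\mathcal C)$. The maximum of $\mathrm{TD}_{\min}$ over the subclasses of $\mathcal C$ equals $\mathrm{RTD}(\mathcal C)$ (Doliwa et al., 2014).

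An *$(x,y)$-class* has at most $y$ patterns on every set of at most $x$ points. Thus a $(d,2^d-1)$-class is a class of VC dimension less than $d$. Hu et al. write $f(x,y)$ for the largest $\mathrm{TD}_{\min}$ of an $(x,y)$-class. We study the step in their recursion for $f$.

**Definition 1 (One-step cost).** Let $g(x,y,z)$ be the least $k$ such that every $(x+1,z)$-class has a version space of $k$ examples that is an $(x,y)$-class. For $0<\delta\le1/2$, put
$$G(d,\delta)=g\big(d,\;2^d-1,\;\lfloor(1-\delta)2^{d+1}\rfloor\big).$$

So $G(d,\delta)$ is the number of examples needed to bring the VC dimension below $d$ when every $d+1$ points miss at least a $\delta$ fraction of their labelings.

**Theorem 2 (Hu et al., 2017, proof of Lemma 7 and Theorem 10).** If $y\le2^x-1$ and $z\le2y+1$, then
$$g(x,y,z)\le\left\lceil\frac{(y+1)(x-1)+1}{2y-z+2}\right\rceil .$$
Every class of VC dimension $d$ has $\mathrm{RTD}\le39.3752\,d^2$.

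In particular,
$$G(d,\delta)\le\min\{\lceil d/(2\delta)\rceil,\;40d^2\}.\tag{1}$$

By the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972), a class of VC dimension less than $k$ realizes at most half of the labelings of any set of at least $2k$ points. Our second theorem also uses resilient functions.

**Theorem 3 (Ajtai and Linial, 1993; see also Meka, 2017).** For every large $N$ there is a Boolean function of $N$ variables, with mean in $[0.4,0.6]$, that has the following property. For every set $J$ of variables, a uniformly random assignment to the other variables leaves the function undetermined with probability $O(|J|\log^2N/N)$.

## 3 Main Results

In both theorems, $c$ and $\delta_0$ are positive absolute constants and $d$ is sufficiently large.

**Theorem 4.** There is a finite class of VC dimension $d$ in which every version space of $cd^2$ examples has VC dimension $d$.

**Theorem 5.** If $(\log d)^{10}/d\le\delta\le\delta_0$, then $G(d,\delta)\ge cd/\delta$.

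By (1), both bounds are optimal up to a constant factor.

We begin with an outline. The domain is a union of *sites*, each with $d$ points. Every concept has a home site, where all $2^d$ patterns are allowed. Given a small sample, we move the home to a site that the sample does not touch, without changing any sample label. Hence the version space shatters a site.

The difficulty is that no site may be shattered together with one more point. For each other point, some pattern on the site must therefore force its label. We call these patterns *fragile*, and each of them obstructs some moves of the home. A fragile pattern can be altered to a harmless one unless the teacher spends $\Omega(d)$ examples on it. This limits how many moves the teacher can obstruct.

We construct the fragile patterns first, then the system of sites, and finally the class. A *pattern* now means an element of $\{0,1\}^d$. Fix a partition of $[d]$ into $100$ *parts* of size at most $\lceil d/100\rceil$.

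**Definition 6 (Scheme).** A $(Q,r,\eta)$-scheme declares each pattern *fragile* or *stable*. It gives each fragile pattern $s$ a *type* in $[Q]\times[100]$ and a set of stable patterns, the *exits* of $s$, subject to three conditions.

- **(S1)** On any set of at most $2\lceil d/100\rceil$ coordinates, some exit of $s$ agrees with $s$.
- **(S2)** The exits of $s$, together with $s$ and the zero pattern, have VC dimension at most $10$.
- **(S3)** For every type and every $J\subseteq[d]$ with $|J|\le r$, at least an $\eta$ fraction of the assignments to $[d]\setminus J$ *force* that type, meaning that all their completions are fragile of that type.

**Lemma 7.** Let $d$ be large and $Q\le d$.

(a) If $r\le d/100$, there is a $(Q,r,2^{-d})$-scheme.

(b) If $r\le d/(\log d)^{9/2}$, there is a $(Q,r,1/(1600Q))$-scheme.

*Proof.* Divide $[d]$ into $\lceil d/2\rceil$ control coordinates and $D=\lfloor d/2\rfloor$ data coordinates.

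(a) There are at most $100d\cdot2^{0.09d}$ pairs $(\theta,J)$ with $\theta$ a type and $|J|\le r$. A Hamming ball of radius $2r$ has at most $2^{0.15d}$ elements. We can therefore greedily give these pairs codewords on the control coordinates, at pairwise distance greater than $2r$.

Declare $s$ fragile of type $\theta$ if, for some $J$, its control bits are within distance $r$ of the codeword of $(\theta,J)$ and all its data bits outside $J$ equal $1$. The pair $(\theta,J)$ is then unique. An exit changes one of these data bits to $0$, which makes the pattern stable.

There are at least $D-r$ such bits, giving (S1). On $k$ coordinates the patterns in (S2) have at most $k+2$ projections, giving (S2). For (S3), take the codeword of $(\theta,J)$ with all data bits $1$, and restrict it to $[d]\setminus J$.

(b) A *system* is a list of $d^2$ sets, each consisting of $a=\lceil3\log d\rceil$ data coordinates. Call it *regular* if any two members share at most five coordinates, and every set of $2\lceil d/100\rceil$ coordinates is disjoint from some member. Call it *$J$-good* if it is regular and $\sum_B2^{-|B\setminus J|}\le1/2$, where $B$ runs over its members.

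Fix $J$ with $|J|\le r$, and choose the members independently and uniformly. The two regularity conditions fail with probabilities at most $d^4(a^2/D)^6$ and $2^d(1-0.95^a)^{d^2}$. The expected value of the sum is at most $d^22^{-a}(1+a/D)^r\le2/d$. So the system is $J$-good with probability $1-o(1)$.

Take $2^{t_1}$ independent systems, where $t_1=\lceil2\log d\rceil$. By a Chernoff bound and a union bound over $J$, we can fix them so that, for every $J$ with $|J|\le r$, at least half are $J$-good.

Put $t_0=\lceil\log(100Q)\rceil$ and $t=t_0+t_1$. Choose $t\lceil\log d\rceil$ disjoint groups of $\Theta(d/\log^2d)$ control coordinates, and apply the function of Theorem 3 to each group. Form $t$ bits, each the XOR of its own $\lceil\log d\rceil$ outputs. Each bit has mean within $1/d$ of $1/2$.

Assign the coordinates outside $J$ at random, and let $\varepsilon_k$ be the probability that bit $k$ is undetermined. Then $\sum_k\varepsilon_k=O(r\log^4d/d)=o(1)$. Hence any prescribed string of $t$ bits is forced with probability at least
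$$\prod_k(1/2-1/d-\varepsilon_k)\ge2^{-t-1}.$$

Let the first $t_0$ bits select a type through a fixed surjection, and let the others select a system. Declare $s$ fragile of the selected type if the selected system is regular and $s$ is not identically zero on any of its members. An exit sets all coordinates of one member to zero, so it is stable.

Regularity gives (S1). An exit is determined by any six coordinates at which it differs from $s$. On eight coordinates the patterns in (S2) therefore have at most $1+\sum_{j\le6}\binom8j<2^8$ projections, giving (S2).

For a $J$-good system, the probability that every member contains a $1$ outside $J$ is at least $1/2$. Each type is thus forced with probability at least $2^{t_1-1}\cdot2^{-t-1}\cdot\frac12\ge1/(1600Q)$. ∎

We next set up the rule that decides which sites survive a move of the home. The words, tests and addresses below come from Chen, Liang and Wang (2026), and Lemma 8 is taken from their Lemmas 5.1 and 6.1. We replace their sliding windows by fixed segments, which shortens the proof of Lemma 9.

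Let $m$ be large, and put $n=m^9$, $L=n^2$ and $u=m^2$. The elements of $[L]$ are *levels*, and the $n^4$ elements of $K=[m]^{36}$ are *colors*. A *comparison* is one of the $36m$ maps $\gamma\mapsto\mathbf 1[\gamma_a\ge b]$ on $K$. Together the comparisons determine the color.

**Lemma 8.** There is a list of $n^4$ subsets of $K$, called *filters*, such that:

(i) each color lies in at least a $(\ln n)/(4n)$ fraction of the filters;

(ii) no $2n$ filters cover $K$;

(iii) membership in any $k$ filters divides $K$ into at most $(k+1)^{10}$ cells.

There is also a map $H$ from $[L]^2$ to the comparisons such that:

(iv) for every set $M$ of $u$ levels, there are fewer than $u$ levels $i$ for which $\{H(j,i):j\in M\}$ omits a comparison.

*Proof.* Put each color in each filter independently with probability $p=(\ln n)/(2n)$. Property (i) holds with high probability by a Chernoff bound. Since $(1-p)^{2n}\ge n^{-2}$, property (ii) fails with probability at most $n^{8n}e^{-n^2}$.

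The probability that some ten filters share ten colors is at most $n^{80}p^{100}=o(1)$. Otherwise $k$ filters give at most $\sum_{j\le9}\binom kj+9\binom k{10}\le(k+1)^{10}$ cells. Finally, a uniformly random $H$ violates (iv) with probability at most $L^{2u}(36m)^u(1-\frac1{36m})^{u^2}=o(1)$. ∎

Divide $[L]$ into $n$ intervals of length $n$, called *blocks*. Also divide it into *long segments* of length $m^{12}$, and into *short segments* of length $m^6$.

A *word* $P$ is a set of *jumps* $(i,\gamma)\in[L]\times K$ with distinct levels. We write $P_{>\ell}$ for its jumps above level $\ell$. Two consecutive jumps $(j,\gamma')$ and $(j',\gamma)$, with $j<j'$ in the same block, give an *edge* $(j,\gamma)$. An edge thus has the level of the lower jump and the color of the upper jump.

For an edge $(j,\gamma)$ and each of the two segments $I$ containing $j$, define the *key*
$$\kappa=\Big(I,\ j,\ \big\{(i,\,H(j,i)(\gamma')):(i,\gamma')\text{ is an edge},\ i\in I,\ i<j\big\}\Big).$$
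A *tag* is an element of $\mathbb Z_3^L$. A function $h$, chosen below, assigns a filter to each pair of a tag and a key. The tag $\tau$ *accepts* $P$ if every edge $(j,\gamma)$ passes the test $\gamma\notin h(\tau,\kappa)$ for both of its keys.

We will use the following consequence of these definitions. Suppose a jump $(i,\gamma)$ is added above all jumps of $P$. All old tests are unchanged. A new edge appears only if the highest jump of $P$ lies in the block of $i$, and the two filters that test this edge do not depend on $\gamma$.

For a tag $\tau$ and a nonempty word $U$ with highest level $\ell$, define
$$\lambda_{\tau,U}(P)=\mathbf 1\big[P\text{ has no jump at }\ell,\text{ and }\tau\text{ accepts }U\cup P_{>\ell}\big].$$

**Lemma 9.** The function $h$ can be chosen so that no $600n$ functions $\lambda_{\tau,U}$ with distinct tags take all $2^{600n}$ combinations of values as $P$ varies.

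*Proof.* We first choose $h$ with the following property.

> $(*)$ For every segment $I$ and every set $Z$ of $108n$ tags, at most $n^{21u}$ lists of edges with levels in $I$ pass the tests for $I$ under all tags in $Z$.

Lists are ordered by level. Let $\mathcal K$ be a set of at most $n^4$ keys. Call a list *covered* by $\mathcal K$ if, among any $2u$ consecutive edges, at least $u$ have their key for $I$ in $\mathcal K$.

We claim that at most $n^{21u}$ lists are covered. There are at most $(n^6+1)^{2u}$ lists with fewer than $2u$ edges. For a longer covered list, specify its last $2u$ edges, and $u$ of their keys that lie in $\mathcal K$. This takes at most $n^{12u}n^{4u}$ choices. These keys give the levels of all earlier edges. By Lemma 8(iv), they also give the colors, except at fewer than $u$ known levels. At most $n^{4u}$ choices remain, proving the claim.

Call a list *critical* if it is not covered but becomes covered when its last edge is deleted. There are at most $n^{21u+6}\le n^{22u}$ critical lists. Start from $\mathcal K=\emptyset$ and repeat the following $n^3$ times: choose a critical list and add its last $2u$ keys to $\mathcal K$. The size of $\mathcal K$ stays below $n^4$. There are at most $n^{22un^3}$ such runs, and each collects at least $un^3$ distinct keys. The set of runs does not depend on $h$.

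Choose the values of $h$ independently and uniformly. Call a key *available* for $Z$ if its filters under the tags in $Z$ do not cover $K$. By Lemma 8(i), this has probability at most
$$n^4\Big(1-\frac{\ln n}{4n}\Big)^{108n}\le n^{-23},$$
independently for distinct keys. So the probability that some run, for some $I$ and $Z$, collects only available keys is at most $2L\cdot3^{108n^3}n^{-un^3}<1$. Fix an $h$ for which this does not happen.

Given $I$ and $Z$, suppose some passing list is not covered. It has a critical prefix, and all keys of this prefix are available. Extend the run with this prefix, and repeat. The process must stop before $n^3$ steps, and then every passing list is covered. This proves $(*)$.

Now take $600n$ functions with distinct tags, ordered by their levels $\ell$. Let $Z$ be the tags of the lowest $108n$ functions, and let $e$ be the highest of their levels. Let $V$ be the other $492n$ functions. We count the value vectors on $V$ when the lowest functions all equal $1$.

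In that case $P$ has no jump at $e$, so the values on $V$ depend only on $P'=P_{>e}$. On each segment above $e$, the edges of $P'$ pass that segment's tests under all tags in $Z$. The levels above $e$ can be partitioned into at most $2m^6$ segments and at most $m^6$ single levels. By $(*)$, the number of possible edge lists of $P'$ is at most
$$n^{42m^8}(n^4+1)^{m^6}\le2^n.$$

Fix this edge list, and consider a block containing the levels of $k$ functions of $V$. Their values now depend only on the jumps of $P'$ in this block. If there are such jumps, the only undetermined data are the level of the highest and the color $\gamma$ of the lowest. There are at most $2k+2$ cases for the position of that level relative to the $k$ given levels, counting the case of no jumps.

In a fixed case, $\gamma$ can enter the edge list of $U\cup P'_{>\ell}$ only as the color of an edge at level $\ell$. That edge is tested against two fixed filters. Each test on a higher edge depends on $\gamma$ through at most one comparison, so these tests all pass exactly when $\gamma$ lies in a fixed, possibly empty, box in $[m]^{36}$. The $2k$ filters and $k$ boxes divide $K$ into at most $(2k+1)^{10+36}$ cells. The block therefore contributes at most $(2k+2)^{47}$ vectors.

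The mean of $k$ over the blocks is $492$. By the AM–GM inequality, there are at most $2^n\cdot986^{47n}<2^{492n}$ vectors on $V$. ∎

We now define the sites. Fix $h$ as in Lemma 9, and a $(Q,1220n,\eta)$-scheme with $Q\le n$. A *snapshot* is a partial map from tags to patterns that is fragile at no more than $Q$ tags. Let $Y_0$ be the set of snapshots.

For $i=1,\dots,L$, choose a finite field $F_i$ with a surjection onto the set $\{\bot\}\cup(Y_{i-1}\times K)$ of *payloads*. Put
$$A_i=\mathbb Z_3\times F_i\times F_i,\qquad Y_i=A_i\times Y_{i-1}.$$
An *address* $a=(b,\mu,\omega)\in A_i$ has *phase* $b$, and its payload is the image of $\mu$. Define
$$\mathrm{Br}(a)=\{(b+1,\xi,\mu\xi+\omega):\xi\in F_i\},\qquad N[a]=\{a\}\cup\mathrm{Br}(a).$$
These sets have two properties.

- **(A1)** For every address $p$ and every payload, some $a$ with that payload has $p\in\mathrm{Br}(a)$. Choose $\mu$ and solve for $b$ and $\omega$.
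- **(A2)** Two distinct addresses lie together in at most one set $N[a]$. If their phases differ, the phases identify which of them is $a$. Otherwise they determine the line.

For $R,v\in Y_i$ we define a word $W(R,v)$, which may be undefined. For $i=0$, it is empty if $R=v$ and undefined otherwise. For $R=(a,R')$ and $v=(p,v')$, put
$$W(R,v)=\begin{cases}W(R',v')&\text{if }p=a,\\ W(R'',v')\cup\{(i,\gamma)\}&\text{if }p\in\mathrm{Br}(a)\text{ and }a\text{ has payload }(R'',\gamma).\end{cases}$$
It is undefined in all other cases, and whenever the recursive value is undefined. We call $a$ the *source* at level $i$.

For $R,v\in Y_L$ we call $R$ a *frame* and $v$ a *site*. A site consists of $L$ addresses and a snapshot, and its tag is its sequence of phases. The home of $R$ is the site $v=R$. For a fixed frame, the source at level $i$ depends only on the addresses of $v$ above $i$.

The *split level* of two distinct tags $\sigma,\tau$ is the highest level $i$ at which they differ. We call $\sigma$ *older* than $\tau$ if $\sigma_i=\tau_i+1$.

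Fix a frame and consider the sites whose words are defined. At each level the phase determines which case of the recursion applies. Hence sites with equal tags have equal words and equal snapshots. Of two distinct tags, the older is the one with a jump at the split level, so these tags are linearly ordered by age.

A site is *live* if its word is defined and its tag accepts that word. We may thus speak of the live tags of a frame, each with its own word and snapshot.

We can now define the class. Divide the blocks into $Q$ *zones*, each with at least $n/(2Q)$ blocks. A *state* is a frame $R$ together with a map $\varphi$ from its live tags to patterns.

Let $\tau$ be a live tag with snapshot $\nu$, and suppose $\varphi(\tau)$ is fragile of type $(q,a)$. Then $\tau$ *guards* zone $q$. List the tags at which $\nu$ is fragile in a fixed order. If there is a $q$th such tag $\sigma$, and it is older than $\tau$, then $\tau$ also guards part $a$ of $\sigma$ and the zone containing their split level.

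**Definition 10 (The class).** A state is *legal* if every live tag $\tau$, with snapshot $\nu$, satisfies two conditions.

- **(C1)** For every live tag $\sigma$ older than $\tau$, the pattern $\nu(\sigma)$ is defined, and $\varphi(\sigma)$ is either $\nu(\sigma)$ or an exit of $\nu(\sigma)$.
- **(C2)** If $\varphi(\tau)$ is fragile, the word of $\tau$ has no edge, and has no jump in a zone guarded by $\tau$. If $\tau$ guards a part of a live tag $\sigma$, then $\varphi(\sigma)$ agrees with $\nu(\sigma)$ on that part.

The domain is $X=Y_L\times[d]$. A legal state labels $(v,j)$ by $\varphi(\tau)_j$ if $v$ is live with tag $\tau$, and by $0$ if $v$ is not live. The class $\mathcal C$ consists of these labelings.

The class is nonempty, since a frame whose payloads are all $\bot$ has one live site, and any pattern there is legal. We first show that small samples leave a shattered site.

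**Lemma 11.** Every version space of fewer than $\min\{n^2/4,\;Qd/1200\}$ examples shatters $d$ points.

*Proof.* Let $S$ be the set of sample points, labeled by a legal state $(R,\varphi)$. Let $\rho_L,\dots,\rho_1$ be the addresses of $R$. Call a live tag fragile if its pattern is fragile.

*Altering the patterns.* First mark each fragile tag whose sites contain at least $d/100$ points of $S$. Then repeatedly mark any fragile tag that has parts guarded by at least two marked tags. Each marked tag guards a part of at most one tag, so at most half of all marks are made in the second stage. The number of marked tags is therefore at most $200|S|/d<Q/6$.

For an unmarked fragile tag, consider the coordinates of its sample points together with any part of it guarded by a marked tag. These are at most $2\lceil d/100\rceil$ coordinates. By (S1), we can replace its pattern by an exit that agrees on all of them. Do this for every unmarked fragile tag, and call the resulting map $\varphi'$. It is fragile only at marked tags, so it is a snapshot.

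*Choosing a jump.* The *departure level* of a point is the highest level at which the address of its site differs from that of $R$, or $0$ if there is none. If the word of the site is defined and nonempty, this is its highest level.

For each marked tag, exclude the zones it guards and the zone of its highest jump, if it has one. Fewer than $Q/2$ zones are excluded, so more than $n/4$ blocks remain. One of these blocks contains the departure levels of fewer than $n$ sample points. Choose a level $i$ in it that is not the departure level of any sample point.

Consider adding a jump $(i,\gamma)$ to the defined words of the sample points that depart below $i$. Fewer than $n$ of these words gain an edge. By Lemma 8(ii), some color $\gamma$ passes all the new tests. Fix such a color.

*Moving the home.* Let $R_{<i}\in Y_{i-1}$ be the part of $R$ below level $i$. By (A1), there is an address $a$ with payload $(R_{<i},\gamma)$ and $\rho_i\in\mathrm{Br}(a)$. Choose $R^\circ\in Y_{i-1}$ with all payloads $\bot$ and with snapshot $\varphi'$. Put
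$$R'=(\rho_L,\dots,\rho_{i+1},a,R^\circ).$$

A sample point that departs above $i$ has the same word under $R'$ as under $R$. For one that departs below $i$, the word gains the jump $(i,\gamma)$. In both cases undefined words stay undefined. By the choice of $\gamma$, the same sample sites are live under both frames.

The new home $v^\circ=R'$ departs from $R$ at level $i$, so it contains no sample point. Its word under $R'$ is empty. It is the only live site with its tag $\tau^\circ$, and all other live tags are older. Each of those tags was live under $R$ with the same snapshot, and its word is either unchanged or has gained the highest jump $(i,\gamma)$.

Give these older tags their patterns under $\varphi'$, and give $\tau^\circ$ an arbitrary pattern. We check that this state is legal.

- For $\tau^\circ$, both conditions hold because its word is empty and its snapshot is $\varphi'$.
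- For the other tags, (C1) persists. A pattern that we replaced was fragile, so it was not an exit and had to equal the snapshot value. Its replacement is an exit of that value.
- Among the other tags, (C2) concerns only marked ones. We preserved the parts they guard, and the choice of $i$ gives them no edge and no jump in a guarded zone.

All $2^d$ of these states give $S$ its original labels, and they shatter the points of $v^\circ$. ∎

It remains to show that no larger set is shattered.

**Lemma 12.** On every set $S$ of $d+1$ points, $\mathcal C$ misses at least an $\eta/8$ fraction of the labelings.

*Proof.* If some set of at most three sites of $S$ is never simultaneously live, at least $1/8$ of the labelings are missing. Assume there is no such set.

*Sorting the sites.* Start with all sites of $S$ active, and go down from level $L$. At level $i$ the active sites agree above $i$, so those that are live have a common source at $i$. Let $\Delta$ be the set of their addresses at $i$. If $|\Delta|=1$, go to the next level.

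Otherwise, (A2) and our assumption give a unique $a$ with $\Delta\subseteq N[a]$. Set aside every active site $v$ whose address lies in $\mathrm{Br}(a)$. Such a site can be live together with an active site that has a different address, and the source is then $a$. Hence $a$ has a payload $(R'',\gamma)$, and the word
$$U_v=W(R'',v_{<i})\cup\{(i,\gamma)\}$$
is defined. If $a\in\Delta$, continue with the remaining active sites. If $a\notin\Delta$, stop.

A site set aside at level $i$ is older than every site that stays active, with split level $i$. Set-aside sites with equal tags are therefore set aside at the same level, and they have the same word $U_v$.

We now choose a site $v^*$ and one or two points of $S$, called *anchors*.

- **Case A: the process stops at level $i$.** Among the sites set aside at $i$, let $v^*$ have the newest tag. Take one anchor on $v^*$, and a second on another of these sites with a different address at $i$.
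- **Case B: the process passes level $1$.** The active sites differ only in their snapshots, and two such sites are never both live. So there is just one, which we call $v^*$. Take one anchor on it.

Let $\tau^*$ and $\nu^*$ be the tag and snapshot of $v^*$. Every other tag in $S$ is older than $\tau^*$. From now on, consider only legal states that label the anchors $1$. It suffices to show that they miss an $\eta/2$ fraction of the labelings of the other points.

*Which sites are live.* Let $P$ be the word of $v^*$, restricted in Case A to the levels above $i$. We claim that for a set-aside site $v$ with tag $\sigma$,
$$v\text{ is live}\iff\lambda_{\sigma,U_v}(P)=1.\tag{2}$$
Let $v$ be set aside at level $\ell$, and let $a$ be the address found there. Above $\ell$, the recursion for $v$ records the jumps $P_{>\ell}$.

If the process stopped at $\ell$, the anchors and (A2) force the source at $\ell$ to be $a$. Then $v$ has word $U_v\cup P_{>\ell}$. Otherwise $v^*$ has address $a$ at $\ell$. If $P$ has no jump at $\ell$, the source is again $a$, with the same conclusion. If $P$ has a jump at $\ell$, the source is some $a'\ne a$ with $a\in N[a']$. By (A2), the address of $v$ is then outside $N[a']$, so $v$ is not live. This proves (2).

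In particular, sites of $S$ with equal tags are live together. Let $S^*$ be the non-anchor points with tag $\tau^*$, and let $T$ be the other non-anchor points. The labels on $S^*$ are coordinates of $\varphi(\tau^*)$. If two points of $S^*$ use the same coordinate, half of the labelings are missing. Otherwise the set $J$ of coordinates not used by $S^*$ has size $d-|S^*|\le|T|+1$.

*Suppose $|T|\ge1220n$.* Consider a shattered subset of $T$, and its points with a given tag $\sigma$. We apply (C1) to $\tau^*$.

- If $\nu^*(\sigma)$ is undefined, their labels are always $0$, so there are no such points.
- If $\nu^*(\sigma)$ is stable, there is at most one such point, and its label is the function in (2).
- If $\nu^*(\sigma)$ is fragile, there are at most ten such points, by (S2).

By Lemma 9, the shattered subset has fewer than $600n+10Q\le610n$ points. So at least half of the labelings of $T$ are missing.

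*Suppose $|T|<1220n$.* Now (S3) applies to $J$. In Case A, the word of $v^*$ has a jump at level $i$. If $q$ is the zone of $i$, then (C2) prevents $\varphi(\tau^*)$ from having type $(q,1)$. So an $\eta$ fraction of the labelings of $S^*$ is missing.

In Case B, the set $T$ is nonempty because a site has only $d$ points. Take $(v,j)\in T$, with tag $\sigma$, set aside at level $\ell$. If $\nu^*(\sigma)$ is undefined, its label is always $0$ and we are done. Otherwise choose a type $\theta$ as follows.

- If $\nu^*(\sigma)$ is stable, take $\theta=(q,1)$, where $q$ is the zone of $\ell$.
- If $\sigma$ is the $q$th fragile tag of $\nu^*$, take $\theta=(q,a)$, where part $a$ contains $j$.

Suppose $\varphi(\tau^*)$ has type $\theta$. Then $\tau^*$ guards the zone of $\ell$. By (C2), $P$ has no edge and no jump in the block of $\ell$, so $U_v\cup P_{>\ell}$ has the same edges as $U_v$. By (2), (C1) and (C2), the label of $(v,j)$ is the constant
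$$\mathbf 1[\sigma\text{ accepts }U_v]\cdot\nu^*(\sigma)_j .$$
An $\eta$ fraction of the labelings of $S^*$ force $\theta$, and each of these rules out one label of $(v,j)$. Hence an $\eta/2$ fraction of the labelings of $S^*\cup T$ is missing. ∎

The two theorems follow by choosing the parameters.

*Proof of Theorem 4.* Let $n$ be the largest ninth power with $1220n\le d/100$, so that $n=\Theta(d)$. Take $Q=n$ and the scheme of Lemma 7(a). Lemma 12 gives $\mathrm{VCD}(\mathcal C)\le d$. By Lemma 11, every version space of fewer than $n^2/4$ examples has VC dimension $d$. ∎

*Proof of Theorem 5.* Put $\delta_0=1/12800$ and $Q=\lfloor\delta_0/\delta\rfloor$. Let $n$ be the least ninth power that is at least $\sqrt{Qd}$. For large $d$ we have $Q\le n\le2d/(\log d)^5$, so Lemma 7(b) applies with $r=1220n$.

By Lemma 12, every $d+1$ points miss at least a fraction $\delta_0/Q\ge\delta$ of their labelings. By Lemma 11,
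$$G(d,\delta)\ge\frac{Qd}{1200}\ge\frac{\delta_0}{2400}\cdot\frac d\delta .\qquad∎$$

## 4 Discussion and Conclusion

Since $G(d,\delta)$ is nonincreasing in $\delta$, our results determine it as $\min\{d/\delta,d^2\}$, up to a polylogarithmic factor, for all $\delta\le\delta_0$. The factor is constant for $\delta\ge(\log d)^{10}/d$ and for $\delta\le2^{-d-1}$. We do not know whether it is constant in between, and we have not tried to optimize the constants.

Theorem 5 shows that the denominator $2y-z+2$ in Theorem 2 gives the correct dependence for $y=2^x-1$, in the stated range. It does not determine $g(x,y,z)$ when $y$ is much smaller than $2^x$.

Our construction needs large $d$, so it says nothing about the small cases listed by Hu et al. One of these has a short answer. They record that the largest RTD of a $(3,6)$-class is $2$ or $3$. A refinement of the argument of Moran et al. (2015) decides between the two.

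**Theorem 13.** $f(3,6)=2$. Hence the largest RTD of a $(3,6)$-class is $2$.

*Proof.* The class $\{0,1\}^2$ gives the lower bound. For the upper bound we use the fact that VC dimension at most one implies $\mathrm{TD}_{\min}\le1$ (Kuhlmann, 1999). We may therefore assume that some pair is shattered.

Among all shattered pairs and their labelings, choose one with the smallest version space $V$. Say $V=\{a=0,b=0\}$. If $|V|=1$ we are done, so let $w$ be a point that is not constant on $V$.

There are at most six patterns on $\{a,b,w\}$, so $w$ is constant on $\{a=0,b=1\}$ or on $\{a=1,b=0\}$. By symmetry, assume the former. One label of $w$, together with $a=0$, then defines a nonempty proper subset of $V$. By minimality, $\{a,w\}$ is not shattered, so $w$ is constant on $\{a=1\}$. In particular it is constant on $\{a=1,b=0\}$, and the same argument shows that it is constant on $\{b=1\}$.

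The sets $\{a=1\}$ and $\{b=1\}$ intersect, so $w$ is constant outside $V$. Thus a single example at $w$ has a version space $V'\subsetneq V$.

Suppose $V'$ shatters a pair. On this pair together with $w$, the concepts of $V'$ use four patterns, leaving at most two for the other concepts. Some labeling of the pair then occurs only in $V'$, contradicting the minimality of $V$. So $\mathrm{VCD}(V')\le1$, and one more example isolates a concept. Finally, subclasses of $(3,6)$-classes are $(3,6)$-classes, which gives the statement about RTD. ∎

Among the four cases of VC dimension two in Hu et al., this leaves only $(3,7)$-classes undetermined.
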